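\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\sinc}{sinc}

\title{Recovering random sparse DFT from punched signals\\ with oracle accuracy in two and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

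\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study the recovery of a sparse $d$-dimensional discrete Fourier transform (DFT) when whole regions of the signal are missing, as happens when Bragg peaks are punched out of X-ray data. The observed region is fixed, has measure $\alpha$, and encloses its holes between $d$ independent families of hyperplanes. The $n$ coefficients have a Bernoulli support of density $\rho$ and independent, diffuse amplitudes with exponential tails. The noise is Gaussian, with a known level $\sigma$ that is not exponentially small in the side of the grid.

For $d\ge2$ and every $\rho<\alpha$, we give an estimator whose mean squared error per coefficient is $O(\sigma^2)$, uniformly in $n$. It uses $n\log n\cdot\exp(O(\log^{1/d}(1/\sigma)))$ arithmetic operations. For Gaussian amplitudes, its error is within a factor $1+O(\sigma^{1/4})$ of that of the best estimator that is told the support. For the same amplitudes, no estimator has error $O(\sigma^2)$ if $\rho>\alpha$, or if $d=1$ with a single gap and $\rho>\alpha^2$, and the LASSO has an error floor at every positive density. The analysis also shows that for $\rho<\alpha$ the Gram matrix of the true support has condition number $\exp(\Theta((\log n)^{1/d}))$ with high probability. The constants depend on the mask and on the signal model, and they are very large.
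\end{abstract}

\section{Introduction}

The local order of a disordered crystal is described by its 3D-$\Delta$PDF, the Fourier transform of the diffuse part of the scattered intensity \cite{WS}. Near each Bragg peak the diffuse part cannot be measured, so a small ball of voxels is discarded. The classical remedy is to interpolate across these holes \cite{KWS}. Kuang, Rao, Montoison, Pacaud and Anitescu \cite{KRMPA} use instead the sparsity of the transform, and solve a LASSO problem with a matrix-free interior point method (IPM). Under nondegeneracy assumptions, they show that the condition number of their preconditioned Newton systems converges to a limit determined by the Gram matrix $Q^\star$ of the active columns.

They also point out that the restricted isometry property, on which the earlier analysis \cite{FGZ} rests, is not a natural assumption for a fixed and structured mask. Two questions therefore remain for the masks of crystallography. How well conditioned is the Gram matrix of a typical support? And how many coefficients can be recovered in almost linear time, and how accurately?

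The available theory of $\ell_1$ recovery does not answer them. Bounds for random supports \cite{Tropp} need nearly orthogonal columns. So does the recent criterion of Chen et al.\ \cite{Chen}, under which a fixed matrix has the Gaussian phase transition. When a fixed region is missing, some columns keep a constant correlation as the grid grows. The guarantees that do cover such masks require a support without dense clusters \cite{DL,CF}, whereas a random support of positive density contains clusters of unbounded size. The same obstruction appears in random sampling of bandlimited functions \cite{BG}.

The natural benchmark is the counting bound $\rho<\alpha$: there are $\rho n$ unknown amplitudes and $\alpha n$ samples. Wu and Verd\'u \cite{WV} showed that, with suitable matrices and unlimited computation, this is the threshold for a mean squared error proportional to the noise variance. Efficient decoders reach it when the matrix is designed for them. Donoho, Javanmard and Montanari \cite{DJM}, following Krzakala et al.\ \cite{KMSSZ}, proved this for spatially coupled Gaussian matrices, and Yuan et al.\ \cite{Yuan} treated noiseless partial Hadamard measurements. For signals with a sparse DFT, Javanmard and Montanari \cite{JM} gave numerical evidence that random Gabor coefficients reach the bound. Algebraic methods apply to consecutive samples of a one-dimensional signal \cite{PH}, and Reed--Solomon codes over prime fields can now be list decoded up to capacity \cite{BCPZZ,Jeronimo}. These algebraic results do not control the effect of noise on all the samples.

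We show that a punched mask needs no design. In dimension at least two, it allows stable recovery up to the counting bound in almost linear time, and not knowing the support costs nothing to first order in the noise. The role of the dimension has a simple explanation. A cluster of diameter $L$ amplifies the noise by $e^{\Theta(L)}$ and occurs with probability $e^{-\Theta(L^d)}$. The two effects compete when $d=1$, and rarity wins when $d\ge2$. The work lies in proving that nothing worse happens at any density below $\alpha$, and in finding the support.

\section*{Contributions}
The results concern a fixed mask with enclosed holes (Assumption~\ref{as:mask}), a random sparse DFT (Assumption~\ref{as:signal}) and Gaussian noise. They hold for both real and complex signals on a grid with $n=N^d$ points.
\begin{itemize}
\item \textbf{Oracle accuracy up to the counting bound}: For $d\ge2$, $\rho<\alpha$ and $e^{-c_0N}\le\sigma\le1/2$, we reach a mean squared error $O(\sigma^2)$ in $n\log n\cdot\exp(O(\log^{1/d}(1/\sigma)))$ operations. For Gaussian amplitudes, the error is optimal up to a factor $1+O(\sigma^{1/4})$ (Theorem~\ref{th:main}).
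\item \textbf{Conditioning of the true support}: For all $d\ge1$ and $\rho<\alpha$, the smallest eigenvalue of its Gram matrix is $\exp(-\Theta((\log n)^{1/d}))$ with high probability (Theorem~\ref{th:cond}).
\item \textbf{Lower bounds}: For Gaussian amplitudes, an error $O(\sigma^2)$ is impossible when $\rho>\alpha$, and in dimension one with a single gap when $\rho>\alpha^2$. The error of the LASSO stays bounded away from zero for every $\rho>0$ (Propositions~\ref{pr:lower} and~\ref{pr:lasso}).
\item \textbf{Applications in crystallography}: For a cubic lattice of Bragg peaks aligned with the grid (with an odd number of peaks per axis if the signal is real), the constants do not depend on the number of peaks. The voxels of one unit cell may be dependent (Corollary~\ref{co:bragg}).
\end{itemize}
The estimator contains an exhaustive search on windows of constant size. This constant is very large, and we make no claim of practical efficiency.

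\section*{Summary}
Notations are collected in \S\ref{s:not}. In \S\ref{s:form} we state the model, analyze the conditioning, build the estimator and prove the lower bounds. Bragg lattices are treated in \S\ref{s:app}, and \S\ref{s:concl} lists open questions.

\section{Notations}\label{s:not}
We write $e(y)=e^{2\pi iy}$, $\T^d=(\mathbb R/\Z)^d$, $G=\Z_N^d$, $n=N^d$, and $\Gamma_N=(N^{-1}\Z/\Z)^d\subset\T^d$. The symbol $|\cdot|$ also denotes cardinality or Haar measure. Vectors indexed by $G$ are extended periodically to $\Z^d$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $\C^T$ is the space of vectors supported on $T$. For a summable $u$ on $\Z^d$, we set $\widehat u(\theta)=\sum_su_se(\theta\cdot s)$.

The window of radius $L$ is $W_L=\{-L,\dots,L\}^d$, and $V=V_L=(2L+1)^d$. For $T\subset G$ and $t\in G$, the local view of $T$ is $T_t=\{s\in W_L:t+s\in T\}$.

Positive constants $c,C$ may change from line to line. They depend on $d$, on the data $\Omega,\rho,\Lambda$ introduced below, and on the parameters of the statement at hand. They never depend on $N,L,t$ or $\sigma$. The same convention applies to ``large $L$'' and ``small $\sigma$''. Costs count exact arithmetic operations, comparisons and evaluations of elementary functions.

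\section{Problem formulation}\label{s:form}
The unknown $x\in\C^G$ is the DFT of the signal
\[
(Fx)(\theta)=n^{-1/2}\sum_{s\in G}x_se(\theta\cdot s),\qquad\theta\in\Gamma_N .
\]
Let $\Omega\subset\T^d$ be the observed region, and let $A$ consist of the rows of the unitary matrix $F$ indexed by $\Gamma_N\cap\Omega$. The data are
\[
b=Ax+\sigma w,
\]
where $w$ is independent of $x$ and has independent centered Gaussian entries with $\E|w_\theta|^2=1$.

We treat two cases together. In the \emph{complex case}, $w$ is circular, and an \emph{orbit} is a singleton $\{s\}\subset G$. In the \emph{real case}, which is that of \cite{KRMPA}, $w$ is real, $x_{-s}=\overline{x_s}$, and an orbit is a set $\{s,-s\}$. Extend $w$ to $\Gamma_N$ by independent entries and put $\xi=F^*w$. Then $b=A(x+\sigma\xi)$, and the entries of $\xi$ in distinct orbits are independent Gaussians of variance one.

\begin{assumption}[Enclosed holes]\label{as:mask}
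The set $\Omega$ is open, its boundary has measure zero, and $\alpha=|\Omega|<1$. There are linearly independent $v_1,\dots,v_d\in\Z^d$ and $\vartheta_1,\dots,\vartheta_d\in\T$ such that $\Omega$ contains $\{\theta:v_i\cdot\theta=\vartheta_i\}$ for each $i$.
\end{assumption}
For instance, the missing set may be any closed ball of radius less than $1/2$.

\begin{assumption}[Random sparse DFT]\label{as:signal}
We have $x=a_S$, where $S$ contains each orbit independently with probability $\rho\in(0,1)$. The amplitudes $a$ are independent of $S$ and independent across orbits. For a constant $\Lambda$ and all $s\in G$, $y\in\C$ and $r>0$,
\[
\E e^{|a_s|}\le\Lambda,\qquad\Prob(|a_s-y|\le r)\le\Lambda r .
\]
\end{assumption}
We speak of \emph{Gaussian amplitudes} when $a$ has the law of $\xi$.

Let $A_T$ be the submatrix of the columns of $A$ indexed by $T$, and let $Q_T=A_T^*A_T$. Its eigenvalues lie in $[0,1]$. We define
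\[
\MSE(\widetilde x)=\frac1n\E\|\widetilde x-x\|_2^2,\qquad
R(\sigma)=\frac{\sigma^2}{n}\,\E\tr(Q_S+\sigma^2I)^{-1}.
\]
We call $R(\sigma)$ the \emph{oracle risk}. For Gaussian amplitudes, the covariance of $x$ given $S$ and $b$ is $\sigma^2(Q_S+\sigma^2I)^{-1}$. In the real case this is seen after the unitary change to real coordinates of \cite[\S3]{KRMPA}. Hence, for Gaussian amplitudes,
\begin{equation}\label{eq:oracle}
\MSE(\widetilde x)\ge R(\sigma)\quad\text{for every estimator, even one that knows $S$.}
\end{equation}

We use four classical facts.
\begin{itemize}
\item[(F1)] (Chebotar\"ev; see \cite{Tao}.) For $p$ prime, every square submatrix of $(e(jk/p))_{j,k\in\Z_p}$ is invertible.
\item[(F2)] (Tur\'an--Nazarov \cite{Nazarov}.) There is an absolute $C_0\ge1$ with the following property. If $q(\vartheta)=\sum_{k\in\Z}q_ke(k\vartheta)$ has at most $r$ nonzero terms and $E\subset\T$ has positive measure, then $\sum_k|q_k|\le(C_0/|E|)^{r-1}\sup_E|q|$.
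\item[(F3)] (Videnskii; see \cite[\S5.1]{BE}.) For a fixed closed arc $I$ of positive length and a trigonometric polynomial $q$ of degree at most $L$, $\sup_I|q'|\le C_IL^2\sup_I|q|$.
\item[(F4)] (McDiarmid \cite{McD}.) If $f$ depends on $k$ independent variables, each of which can change it by at most $r$, then $\Prob(f>\E f+y)\le\exp(-2y^2/(kr^2))$.
\end{itemize}

\subsection{Local operators}
Both assumptions hold throughout \S\ref{s:form}. Until \S\ref{s:lower}, we also assume that $\rho<\alpha$.

By compactness, there is a finite union $\Omega_0\subset\Omega$ of small closed cubes such that $|\Omega_0|>\rho$ and
\begin{equation}\label{eq:slabs}
\{\theta:v_i\cdot\theta\in I_i\}\subset\Omega_0,\qquad i=1,\dots,d,
\end{equation}
for some arcs $I_i$ of positive length. Put $\Omega_j=\Omega_0+[-j\omega,j\omega]^d$, with $\omega\in(0,1/10)$ so small that $\Omega_3\subset\Omega$. For $u\in\C^{W_L}$ we define
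\[
\|u\|_{\Omega_j}^2=\int_{\Omega_j}|\widehat u(\theta)|^2\,d\theta\le\|u\|_2^2 .
\]
These are Euclidean norms, and their Gram matrices have a closed form. By (F3), on each cube of $\Omega_0$ the function $|\widehat u|$ is at least half its maximum over that cube on a subset of measure $cL^{-2d}$. Therefore
\begin{equation}\label{eq:sup}
\sup_{\Omega_0}|\widehat u|\le CL^d\|u\|_{\Omega_0}.
\end{equation}

Fix a piecewise polynomial $\chi:\T^d\to[0,1]$ of class $C^{d+1}$ that equals one on $\Omega_3$ and zero outside $\Omega$. Its Fourier coefficients are summable. One FFT computes the filtered data
\[
z=F^*(\chi b),
\]
where $b$ is extended by zero. With $m=\lfloor2\omega L\rfloor$ and $\sinc y=\sin(y)/y$, define the taper
\[
\phi(s)=\prod_{i=1}^d\sinc(2\pi\omega s_i/m)^m .
\]
For large $L$ we have $\phi(0)=1$ and $|\phi|\le1$, and $\widehat\phi$ is supported in $[-\omega,\omega]^d$. The $i$th factor is at most $(L/(\pi|s_i|))^m$ in modulus. Since $\pi>e$, for large $L$,
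\begin{equation}\label{eq:tail}
\sum_{s\notin W_L}|\phi(s)|\le CL^d\pi^{-m}\le e^{-2\omega L}.
\end{equation}
The local data and the local unknown at $t\in G$ are
\[
y^t=(\phi(s)z_{t+s})_{s\in W_L},\qquad u^t=(\phi(s)x_{t+s})_{s\in W_L}.
\]

\begin{lemma}\label{le:local}
Let $h=z-x-\sigma\xi$. For large $L$, for $0\le\sigma\le1$ and for arbitrary vectors $x,\xi$,
\begin{equation}\label{eq:local}
\|y^t-u^t\|_{\Omega_2}\le\Delta_t^L:=\sigma\sum_{s\in W_L}|\xi_{t+s}|+\sum_{s\notin W_L}|\phi(s)||h_{t+s}| .
\end{equation}
Moreover $\Delta^L_t\le\sum_s\kappa_s(|x_{t+s}|+|\xi_{t+s}|)$, with deterministic weights $\kappa_s\ge0$ of sum at most $K_L:=C(\sigma V_L+e^{-2\omega L})$.
\end{lemma}
\begin{proof}
We have $Fh=(\chi-1)F(x+\sigma\xi)$. Thus $h$ is a combination of the characters $e(-\theta'\cdot s)$ with $\theta'\notin\Omega_3$. For $\theta\in\Omega_2$ we have $\widehat\phi(\theta-\theta')=0$, and so
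\[
\sum_{s\in\Z^d}\phi(s)h_{t+s}e(\theta\cdot s)=0 .
\]
Splitting this sum at $W_L$ bounds the transform of $y^t-u^t$ by $\Delta^L_t$ on $\Omega_2$. The last claim follows from \eqref{eq:tail}, because $h$ is the convolution of $x+\sigma\xi$ with a fixed summable sequence.
\end{proof}

\subsection{Local stability}
We first show that a random support is well conditioned once a small fraction of it is deleted. We then show that the deleted sites can be put back, wherever they lie.

\begin{definition}[Tame sets]
A set $T\subset W_L$ is \emph{$\eps$-tame} if there is $B\subset T$ with $|B|\le\eps V$ such that
\begin{equation}\label{eq:tame}
\|u\|_2\le e^{\eps L}\|u\|_{\Omega_0}\qquad\text{for all }u\in\C^{T\setminus B}.
\end{equation}
\end{definition}
Subsets of an $\eps$-tame set are $\eps$-tame. Adding at most $\eps'V$ points to it gives an $(\eps+\eps')$-tame set.

\begin{proposition}\label{pr:tame}
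Let $\eps>0$. For large $L\le N/5$ and every $t\in G$, the set $S_t$ is $\eps$-tame with probability at least $1-e^{-cL^d}$.
\end{proposition}
\begin{proof}
Let $X$ be the least size of a set $B$ for which \eqref{eq:tame} holds with $T=S_t$. Adding or removing one orbit changes $X$ by at most two. By (F4), it is enough to prove that $\E X=o(V)$ as $L\to\infty$, uniformly in $t$ and $N$.

We embed the window in a cyclic group of prime order. In the real case, let $o\in W_{2L}$ be congruent to $-2t$ modulo $N$, if such a vector exists. It is unique because $4L<N$. In all other situations let $o=(2L+1,0,\dots,0)$. For $s,s'\in W_L$, the sites $t+s$ and $t+s'$ then lie in the same orbit exactly when $s=s'$ or $s+s'=o$.

Put $M=10L$ and $\mu=(1,M,\dots,M^{d-1})$, and take a prime $p\in[M^d,2M^d]$. For $s\in\Z^d$,
\begin{equation}\label{eq:digits}
0<\|s\|_\infty<M\quad\Longrightarrow\quad0<|\mu\cdot s|<p .
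\end{equation}
Hence $\iota(s)=\mu\cdot(2s-o)\bmod p$ is injective on $W_L$. Also, $\iota(s)=\pm\iota(s')$ exactly when $t+s$ and $t+s'$ lie in the same orbit. We can therefore couple $S$ with a set $Y\supset\iota(S_t)$ that contains each class $\{k,-k\}\subset\Z_p$ independently with probability $\rho$.

Let $J=\{j\in\Z_p:2j\mu/p\in\Omega_0\}$. By \eqref{eq:digits}, each fixed nontrivial character of $\T^d$ sums to zero over the points $2j\mu/p$ when $L$ is large. Weyl's criterion gives $|J|/p\to|\Omega_0|>\rho$. Thus the event $\mathcal E=\{|Y|\le|J|\}$ has probability $1-o(1)$.

Let $\mathcal G(Y)$ be the Gram determinant of the vectors $f_k=(e(jk/p))_{j\in J}$, $k\in Y$. On $\mathcal E$ it is positive by (F1). It lies in $\Z[e(1/p)]$, and the automorphism $e(1/p)\mapsto e(r/p)$ sends it to $\mathcal G(rY)$. So $\prod_{r=1}^{p-1}\mathcal G(rY)$ is a positive integer. Since $rY$ has the same law and the same size as $Y$,
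\begin{equation}\label{eq:galois}
\E[1_{\mathcal E}\log\mathcal G(Y)]\ge0 .
\end{equation}

On $\mathcal E$, delete vectors one at a time, as long as one of them has squared distance less than $|J|e^{-\eps L}$ from the span of the other remaining ones. Each deletion multiplies the Gram determinant of the unit vectors $f_k/\sqrt{|J|}$ by more than $e^{\eps L}$. That determinant never exceeds one. The number of deletions is thus at most $(|Y|\log|J|-\log\mathcal G(Y))/(\eps L)$.

Suppose that $u$ is supported on the sites of $S_t$ whose images survive. The $j$th entry of $\sum_su_sf_{\iota(s)}$ has modulus $|\widehat u(2j\mu/p)|$. Hence $|u_s|\le e^{\eps L/2}\sup_{\Omega_0}|\widehat u|$ for every $s$. Together with \eqref{eq:sup}, this gives \eqref{eq:tame} for large $L$. By \eqref{eq:galois},
\[
\E X\le\frac{p\log p}{\eps L}+V\,\Prob(\mathcal E^c)=o(V).\qedhere
\]
\end{proof}

For $0<\beta\le\omega$, put $D=\lfloor\beta(2L+1)\rfloor$. A \emph{$\beta$-multiplier} is a function
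\[
g(s)=\sum_{k\in\{0,\dots,D\}^d}g_k\,e\Big(\frac{k\cdot s}{2L+1}\Big)\qquad\text{with }\max_k|g_k|=1 .
\]
There are more than $\beta^dV$ coefficients, so any $\beta^dV$ or fewer sites are zeros of some $\beta$-multiplier. Multiplication by $g$ adds up at most $V$ shifts of $\widehat u$ by vectors in $[0,\omega]^d$. Therefore
\begin{equation}\label{eq:mult}
\|gu\|_{\Omega_j}\le V\|u\|_{\Omega_{j+1}} .
\end{equation}
The next result allows us to divide by a multiplier. It is the only place where the hyperplanes of Assumption~\ref{as:mask} are used.

\begin{proposition}\label{pr:div}
For each $\eta>0$ there is $\beta\in(0,\omega]$ such that, for large $L$, every $\beta$-multiplier $g$ and every $u\in\C^{W_L}$ satisfy
\[
\|u\|_2\le e^{\eta L}\big(\|gu\|_2+\|u\|_{\Omega_0}\big).
\]
\end{proposition}
\begin{proof}
We first bound the size of $U=\{s\in W_L:|g(s)|<(\beta/C_0)^{dD}\}$. Let $q$ be a polynomial of degree at most $D$ in $e(\vartheta)$, and let $q_k$ be one of its coefficients. By (F2), the set $\{|q|<(\beta/C_0)^D|q_k|\}$ has measure at most $\beta$. It is a union of at most $2D$ arcs, because $|q|^2$ is a trigonometric polynomial of degree at most $D$. It thus contains at most $3\beta(2L+1)$ of any $2L+1$ equispaced points.

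Choose $k^*$ with $|g_{k^*}|=1$. After substituting $s_1,\dots,s_i$ in $g$, let $g^{(i)}$ be the coefficient of index $(k^*_{i+1},\dots,k^*_d)$ in the remaining variables. Then $|g^{(0)}|=1$ and $g^{(d)}=g(s)$. As a polynomial in $e(s_i/(2L+1))$, the function $g^{(i)}$ has $g^{(i-1)}$ as a coefficient. For $s$ uniform in $W_L$, the event $|g^{(i)}|<(\beta/C_0)^D|g^{(i-1)}|$ therefore has probability at most $3\beta$. This gives $|U|\le3d\beta V$.

We next bound a vector $f\in\C^U$ in terms of $\|f\|_{\Omega_0}$, one direction at a time. Put $r=\lceil|U|^{1/d}\rceil\le C\beta^{1/d}L+1$ and $U_0=U$. Let $U_i$ be the set of $s\in U_{i-1}$ whose line $s+\Z v_i$ contains more than $r$ points of $U_{i-1}$. A point of $U_d$ would lead to more than $r$ points of $U_{d-1}$, each of them to more than $r$ points of $U_{d-2}$, and so on. The resulting points of $U$ are distinct, since the $v_i$ are independent, and there are more than $r^d\ge|U|$ of them. Hence $U_d$ is empty.

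Write $f^i=f_{U_i}$ and $M_i=\sup_{\Omega_0}|\widehat{f^i}|$. The average of $e(-\theta\cdot s)\widehat{f^{i-1}}(\theta)$ over the coset $\{\theta:v_i\cdot\theta=\vartheta\}$ equals
\[
\sum_{k\in\Z}f^{i-1}_{s+kv_i}\,e(k\vartheta).
\]
By \eqref{eq:slabs}, this sum is at most $M_{i-1}$ in modulus for $\vartheta\in I_i$. Applying (F2) to each line removed at step $i$ gives $\|f^{i-1}-f^i\|_1\le VC^rM_{i-1}$, and then $M_i\le2VC^rM_{i-1}$. Since $f^d=0$, we obtain from \eqref{eq:sup} that
\[
\|f\|_2\le L^Ce^{C\beta^{1/d}L}\|f\|_{\Omega_0},
\]
where $C$ does not depend on $\beta$.

Apply this bound to $f=u_U$. We have $\|u_U\|_{\Omega_0}\le\|u\|_{\Omega_0}+\|u-u_U\|_2$, and the definition of $U$ gives $\|u-u_U\|_2\le(C_0/\beta)^{dD}\|gu\|_2$. It remains to choose $\beta$ so that $3d\beta\log(C_0/\beta)+C\beta^{1/d}\le\eta/2$.
\end{proof}

\begin{corollary}\label{co:stable}
For each $\eta>0$ there is $\eps>0$ such that, for large $L$, every $\eps$-tame set $T\subset W_L$ satisfies
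\[
\|u\|_2\le e^{\eta L}\|u\|_{\Omega_1}\qquad\text{for all }u\in\C^T .
\]
\end{corollary}
\begin{proof}
Take $\beta$ from Proposition~\ref{pr:div} for $\eta/3$, and put $\eps=\min(\beta^d,\eta/3)$. Let $g$ be a $\beta$-multiplier that vanishes on the exceptional set $B$. Then $gu\in\C^{T\setminus B}$, so \eqref{eq:tame} and \eqref{eq:mult} give $\|gu\|_2\le Ve^{\eps L}\|u\|_{\Omega_1}$. Now apply Proposition~\ref{pr:div}.
\end{proof}

\subsection{Conditioning of the Gram matrix}
For $T\subset G$ and $L\le N/5$, define the \emph{pruned set}
\[
T^{[L]}=\big\{t\in T:\ |u_0|\le e^{\omega L}\|u\|_{\Omega_1}\text{ for all }u\in\C^{T_t}\big\}.
\]
Membership is tested by inverting a Gram matrix of size at most $V$. Proposition~\ref{pr:tame} and Corollary~\ref{co:stable} show that, for large $L\le N/5$,
\begin{equation}\label{eq:pruned}
\Prob(t\in S\setminus S^{[L]})\le e^{-cL^d}.
\end{equation}

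\begin{lemma}\label{le:prune}
For large $L\le N/5$ and every $T\subset G$, all eigenvalues of $Q_{T^{[L]}}$ are at least $e^{-4\omega L}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:local} with $\sigma=0$ to an arbitrary $x$ supported on $T^{[L]}$. Then $\|z\|_2\le\|Ax\|_2$ and $\|h\|_2\le\|x\|_2$. For $t\in T^{[L]}$,
\[
|x_t|\le e^{\omega L}\|u^t\|_{\Omega_1}\le e^{\omega L}\Big(\sum_{s\in W_L}|z_{t+s}|+\sum_{s\notin W_L}|\phi(s)||h_{t+s}|\Big).
\]
Young's inequality and \eqref{eq:tail} give $\|x\|_2\le Ve^{\omega L}\|Ax\|_2+e^{-\omega L}\|x\|_2$. For large $L$, this implies $\|x\|_2\le e^{2\omega L}\|Ax\|_2$.
\end{proof}

For the opposite bound we use the classical Chebyshev window. Sharper estimates for contiguous Fourier submatrices are in \cite{Barnett}.

\begin{lemma}\label{le:cheb}
Suppose that $\Omega$ misses a cube of side $\delta\in(0,1)$. For $\ell<N$, every cube of $(\ell+1)^d$ sites supports a unit vector $f$ with $\|Af\|_2^2\le4(\ell+1)^d(1-\delta)^{2\ell}$.
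\end{lemma}
\begin{proof}
After a modulation, the missing cube is centered at zero. With $\mathcal T_\ell$ the Chebyshev polynomial, put
\[
q(\vartheta)=e(\ell\vartheta/2)\,\mathcal T_\ell\big(\cos(\pi\vartheta)/\cos(\pi\delta/2)\big).
\]
This is a polynomial of degree $\ell$ in $e(\vartheta)$, and $|q|\le1$ for $\delta/2\le|\vartheta|\le1/2$. Its largest modulus is
\[
H=q(0)\ge\tfrac12\cot^\ell(\pi(1-\delta)/4)\ge\tfrac12(1-\delta)^{-\ell}.
\]
If $\widehat f(\theta)=\prod_iq(\theta_i)$, then $\|Af\|_2\le\sup_\Omega|\widehat f|\le H^{d-1}$ and $\|f\|_2\ge(\ell+1)^{-d/2}H^d$. Normalize and translate.
\end{proof}

\begin{theorem}\label{th:cond}
Let $d\ge1$ and $\rho<\alpha$, under Assumptions~\ref{as:mask} and~\ref{as:signal}. For large $N$, with probability at least $1-1/n$,
\[
\exp\big(-C(\log n)^{1/d}\big)\le\lambda_{\min}(Q_S)\le\exp\big(-c(\log n)^{1/d}\big).
\]
If $d\ge2$, then $\rho\sigma^2/2\le R(\sigma)\le C\sigma^2$ whenever $e^{-c_0N}\le\sigma\le1/2$, where $c_0=\omega/5$.
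\end{theorem}
\begin{proof}
Take $L=\lceil C(\log n)^{1/d}\rceil$. By \eqref{eq:pruned}, $S=S^{[L]}$ with probability at least $1-n^{-2}$, and Lemma~\ref{le:prune} gives the lower bound.

For the upper bound, note that $\Omega$ misses a cube, since its closure has measure $\alpha<1$. Take $\ell=\lfloor c(\log n)^{1/d}\rfloor$, with $c$ so small that $\rho^{(\ell+1)^d}\ge n^{-1/2}$. The region $0<s_1<N/2$ contains at least $cn/\log n$ disjoint cubes of side $\ell+1$, and they meet disjoint families of orbits. With probability at least $1-\exp(-c\sqrt n/\log n)$, one of them is contained in $S$. Lemma~\ref{le:cheb} then applies.

The lower bound on $R$ follows from $Q_S\preceq I$. For the upper bound we may assume that $\sigma$ is small. Put
\begin{equation}\label{eq:Lsigma}
L_\sigma=\lceil\log(1/\sigma)/(2\omega)\rceil ,
\end{equation}
so that $L_\sigma\le N/5$. By interlacing, $Q_S$ has at most $|S\setminus S^{[L]}|$ eigenvalues below $e^{-4\omega L}$. With $L_0$ a large constant, \eqref{eq:pruned} gives
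\[
\frac{R(\sigma)}{\sigma^2}\le e^{4\omega L_0}+\sum_{L_0\le L<L_\sigma}e^{4\omega(L+1)-cL^d}+\sigma^{-2}e^{-cL_\sigma^d}.
\]
The right-hand side is bounded when $d\ge2$.
\end{proof}

\begin{remark}
The diagonal entries of $Q_S$ tend to $\alpha$, so its condition number is $\exp(\Theta((\log n)^{1/d}))$. In \cite{KRMPA}, the limiting condition number of the preconditioned Newton system is $1/\lambda_{\min}(Q^\star)$. If the active set consists of the real coordinates attached to $S$, then $Q^\star$ is unitarily equivalent to $Q_S$. At positive density, this limit is then polynomial in $n$ for $d=1$, and unbounded but $n^{o(1)}$ for $d\ge2$. The lower bound persists for larger active sets. The active set of the LASSO need not be $S$, so we claim no upper bound for the IPM itself.
\end{remark}

\subsection{Locating most of the support}
The first stage of the estimator is a search on windows of constant size.

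\begin{proposition}\label{pr:coarse}
Let $\eps>0$. A set $T^0\subset G$ can be computed from $z$ in $O(n)$ operations so that, for small $\sigma\ge0$, large $L\le N/5$ and every $t$,
\[
\Prob\big(|T^0_t\,\triangle\,S_t|>\eps V_L\big)\le Ce^{-cL^d}.
\]
\end{proposition}
\begin{proof}
Choose $\eps_1$ so that $3\eps_1$-tame sets satisfy Corollary~\ref{co:stable} with $\eta=\omega/8$. We work at a large constant scale $\ell$, fixed at the end. Until the last two paragraphs, all local objects refer to this scale.

At each site $t$, go through the $\eps_1$-tame sets $T\subset W_\ell$ in a fixed order. Look by least squares for $f\in\C^T$ with $\|y^t-f\|_{\Omega_1}\le e^{-\omega\ell}$, and keep the first solution. Put $t$ in $T^0$ if a solution exists and $|f_0|>e^{-\omega\ell/4}$. The cost per site is constant.

For $T\subset W_\ell$, let $J(T)=\{s\in S_t\setminus T:|\phi(s)|\ge e^{-\omega\ell/2}\}$. Call $t$ \emph{regular} if the following conditions hold.
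\begin{itemize}
\item[(i)] The set $S_t$ is $\eps_1$-tame, $\|x_{t+W_\ell}\|_2\le e^{\omega\ell/16}$, and $|a_t|>2e^{-\omega\ell/4}$.
\item[(ii)] If $T$ is $\eps_1$-tame and $\|u^t-f\|_{\Omega_1}\le2e^{-\omega\ell}$ for some $f\in\C^T$, then $|J(T)|\le\eps_1V_\ell$.
\end{itemize}
Regularity depends only on $S$ and $a$ in $t+W_\ell$.

Suppose that $t$ is regular and $\Delta^\ell_t\le e^{-\omega\ell}$. The search succeeds, because $T=S_t$ and $f=u^t$ are feasible. Let $(T,f)$ be its output. By (ii), the set $T\cup J(T)$ is $2\eps_1$-tame. Let $u'$ be the restriction of $u^t$ to this set. Then $u'_0=x_t$ and $\|u^t-u'\|_2\le e^{-7\omega\ell/16}$. Corollary~\ref{co:stable} gives
\[
|x_t-f_0|\le e^{\omega\ell/8}\big(2e^{-\omega\ell}+e^{-7\omega\ell/16}\big)\le e^{-\omega\ell/4}.
\]
By the last condition in (i), $t\in T^0$ if and only if $t\in S$.

We now bound the probability that $t$ is irregular. For all but $2^dV_{2\ell}$ sites $t$, the points of $t+W_\ell$ lie in distinct orbits. Consider such a site. Condition (i) holds with probability $1-o(1)$ as $\ell\to\infty$, by Proposition~\ref{pr:tame} and Assumption~\ref{as:signal}.

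For (ii), condition on $S$ and fix an $\eps_1$-tame set $T$ with $|J(T)|>\eps_1V_\ell$. Choose $J\subset J(T)$ of size $\lceil\eps_1V_\ell\rceil$, and condition also on the amplitudes outside the orbits of $t+J$. The set $T\cup J$ is $3\eps_1$-tame. Suppose that two choices $a,a'$ of the remaining amplitudes both put $u^t$ within $2e^{-\omega\ell}$ of $\C^T$. Corollary~\ref{co:stable}, applied to the difference of the two residuals, gives
\[
|\phi(s)||a_{t+s}-a'_{t+s}|\le4e^{-7\omega\ell/8},\qquad s\in J .
\]
Each of these independent amplitudes must therefore lie in a fixed disc of radius $4e^{-3\omega\ell/8}$. A union bound over $T$ shows that (ii) fails with probability at most
\[
2^{V_\ell}\big(4\Lambda e^{-3\omega\ell/8}\big)^{\eps_1V_\ell}=o(1).
\]

Now consider a window $t+W_L$ with $L$ much larger than $\ell$. For large $\ell$, the expected number of irregular sites in it is at most $\eps V_L/4$. This number depends on at most $V_{2L}$ orbits, and each orbit changes it by at most $2V_\ell$. By (F4), it exceeds $\eps V_L/2$ with probability at most $e^{-cL^d}$.

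Finally, let $\Sigma=\sum_{t'\in t+W_L}\Delta^\ell_{t'}$. By Lemma~\ref{le:local}, $\Sigma/(2K_\ell)$ is bounded by a weighted sum over the orbits of the independent variables $|x_s|+|\xi_s|$. The weights lie in $[0,1]$ and add up to at most $V_L/2$. Jensen's inequality gives $\E e^{\Sigma/(2K_\ell)}\le(C\Lambda)^{V_L/2}$. So $\Sigma\le CK_\ell V_L$ with probability at least $1-e^{-V_L}$, where $C$ does not depend on $\ell$. On that event, the fraction of sites of the window with $\Delta^\ell_{t'}>e^{-\omega\ell}$ is at most
\[
C\big(\sigma V_\ell e^{\omega\ell}+e^{-\omega\ell}\big).
\]
This is at most $\eps/2$ if we first take $\ell$ large and then $\sigma$ small.
\end{proof}

\subsection{Correcting the remaining errors}
The second stage uses only linear algebra. It looks for a multiplier that suppresses the sites missed by the first stage.

\begin{proposition}\label{pr:correct}
For each $\eta>0$ there is $\eps>0$ with the following property for large $L$. From $y\in\C^{W_L}$ and $T\subset W_L$ one can compute, in $O(V^4)$ operations, a vector $\widetilde u$ such that
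\[
\|\widetilde u-u\|_2\le e^{\eta L}\|y-u\|_{\Omega_2}
\]
for every $u\in\C^{W_L}$ such that $T\cup\supp u$ is $\eps$-tame and $|\supp u\setminus T|\le\eps V$.
\end{proposition}
\begin{proof}
Take $\beta$ from Proposition~\ref{pr:div} and $\eps\le\beta^d$ from Corollary~\ref{co:stable}, both for $\eta/3$.

For each index $k$, minimize $\|gy-f\|_{\Omega_1}$ over $f\in\C^T$ and over the coefficients of $g$, subject only to $g_k=1$. These are at most $V$ least-squares problems. Keep the pair with the smallest residual, and divide it by $\max_k|g_k|\ge1$. Then $g$ is a $\beta$-multiplier, and the residual has not increased. Let $\widetilde u$ minimize
\[
\|g\widetilde u-f\|_2^2+\|\widetilde u-y\|_{\Omega_0}^2 .
\]

Put $r=\|y-u\|_{\Omega_2}$. Some $\beta$-multiplier $g'$ vanishes on $\supp u\setminus T$. The pair $(g',g'u)$ is feasible for one index $k$, and its residual is at most $Vr$ by \eqref{eq:mult}. Hence $\|gy-f\|_{\Omega_1}\le Vr$, and so $\|gu-f\|_{\Omega_1}\le2Vr$. The vector $gu-f$ is supported on $T\cup\supp u$. Corollary~\ref{co:stable} gives $\|gu-f\|_2\le2Ve^{\eta L/3}r$.

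Comparing $\widetilde u$ with $u$ in the last minimization, we get
\[
\|g(\widetilde u-u)\|_2+\|\widetilde u-u\|_{\Omega_0}\le CVe^{\eta L/3}r .
\]
Proposition~\ref{pr:div} completes the proof.
\end{proof}

\begin{corollary}\label{co:point}
For small $\sigma\ge e^{-c_0N}$, one can compute $x^1\in\C^G$ in $O(n\log n+n\log^{4d}(1/\sigma))$ operations so that, for every $t$,
\[
\Prob\big(|x^1_t-x_t|>\sigma^{7/8}\big)\le C\exp\big(-c\log^d(1/\sigma)\big).
\]
\end{corollary}
\begin{proof}
Take $L=L_\sigma$ as in \eqref{eq:Lsigma}, and take $\eps$ from Proposition~\ref{pr:correct} for $\eta=\omega/8$. Compute $T^0$ by Proposition~\ref{pr:coarse} with $\eps/2$. At each site, apply Proposition~\ref{pr:correct} to $(y^t,T^0_t)$ and set $x^1_t=\widetilde u_0$.

Outside an event of probability $Ce^{-cL^d}$, the set $S_t$ is $\eps/2$-tame and $|T^0_t\triangle S_t|\le\eps V/2$. Then $u^t$ satisfies the hypotheses of Proposition~\ref{pr:correct}. By Lemma~\ref{le:local} and convexity, $\E\exp(\Delta^L_t/K_L)\le C\Lambda$. So $\Delta^L_t\le VK_L\le CV^2\sigma$ outside an event of probability $Ce^{-V}$. Outside both events, and for small $\sigma$,
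\[
|x^1_t-x_t|\le e^{\omega L/8}\,CV^2\sigma\le CV^2\sigma^{15/16}\le\sigma^{7/8}.\qedhere
\]
\end{proof}

\subsection{The estimator and its risk}
Let $d\ge2$. Put $L_1=\lceil C_1\log^{1/d}(1/\sigma)\rceil$, with $C_1$ so large that the bound \eqref{eq:pruned} at scale $L_1$ is at most $\sigma^8$. Put $\lambda=e^{-4\omega L_1}$. For small $\sigma$ we have $L_1\le L_\sigma$ and $\lambda\ge\sigma^{1/8}$. The estimator has three steps.
\begin{enumerate}
\item Compute $x^1$ as in Corollary~\ref{co:point}.
\item Form $T=\{t:|x^1_t|>\sigma^{7/8}\}$, and prune it to $T'=T^{[L_1]}$.
\item Approximate $x^\circ=Q_{T'}^{-1}A_{T'}^*b$ by conjugate gradients, with enough iterations to ensure $\|\widetilde x-x^\circ\|_2\le\sigma^2\|x^\circ\|_2$.
\end{enumerate}
If $\sigma$ is not small, we return $\widetilde x=0$. The estimator depends on the law of the amplitudes only through $\Lambda$.

\begin{theorem}\label{th:main}
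Let $d\ge2$ and $\rho<\alpha$, under Assumptions~\ref{as:mask} and~\ref{as:signal}. There are constants $c_0,C,C'$, depending only on $d,\Omega,\rho,\Lambda$, such that for all $N$ and all $e^{-c_0N}\le\sigma\le1/2$,
\[
\MSE(\widetilde x)\le(1+C\sigma^{1/4})\,R(\sigma)\le C'\sigma^2 .
\]
The estimator uses at most $Cn\log n\cdot\exp(C\log^{1/d}(1/\sigma))$ operations. For Gaussian amplitudes, no estimator has $\MSE$ below $R(\sigma)$, even if it knows $S$.
\end{theorem}
\begin{proof}
The last statement is \eqref{eq:oracle}. By Theorem~\ref{th:cond}, $R(\sigma)=\Theta(\sigma^2)$. After enlarging $C$, we may thus assume that $\sigma$ is small.

By Lemma~\ref{le:prune}, $\lambda I\preceq Q_{T'}\preceq I$ for every realization. Step~3 therefore needs $O(\lambda^{-1/2}\log(1/\sigma))$ iterations, each with two FFTs. Step~2 costs $O(nL_1^{3d})$. With Corollary~\ref{co:point}, this proves the bound on the cost.

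The set $T'$ depends on the noise, so we compare it with $S'=S^{[L_1]}$, which does not. Put
\[
\zeta=\sigma Q_{S'}^{-1}A_{S'}^*w\in\C^{S'},\qquad r=A^*(\sigma w-A\zeta).
\]
Here $A\zeta$ is the orthogonal projection of $\sigma w$ on the range of $A_{S'}$, so $r$ vanishes on $S'$. Given $S$, both $\zeta$ and $r$ are centered Gaussian and independent of $a$. Their entries have variances at most $\sigma^2/\lambda$ and $\sigma^2$, respectively. Since $Q_{S'}\succeq\lambda I$, interlacing gives
\begin{equation}\label{eq:zeta}
\frac1n\E\|\zeta\|_2^2=\frac{\sigma^2}n\E\tr Q_{S'}^{-1}\le(1+\sigma^2/\lambda)R(\sigma).
\end{equation}
Substituting $b=A(x+\zeta)+(\sigma w-A\zeta)$ in the definition of $x^\circ$ yields
\begin{equation}\label{eq:compare}
\|x^\circ-x-\zeta\|_2\le(1+\lambda^{-1/2})\|(x+\zeta)_{S\setminus T'}\|_2+\lambda^{-1}\|r_{T'\setminus S'}\|_2 .
\end{equation}

Let $\mathcal E_t$ be the event that $t\notin S\setminus S'$ and that $|x^1_s-x_s|\le\sigma^{7/8}$ for all $s\in t+W_{L_1}$. Because $d\ge2$, Corollary~\ref{co:point} and the choice of $L_1$ give $\Prob(\mathcal E_t^c)\le C\sigma^8$.

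On $\mathcal E_t$ we have $T_t\subset S_t$ at scale $L_1$. This has two consequences. First, if $t\in T'$, then $t\in S$, and hence $t\in S'$. Second, if $t\in T$, then $t\in S'$, and hence $t\in T'$, since the pruning test is inherited by subsets. So on $\mathcal E_t$, a site $t\in S\setminus T'$ lies outside $T$ and satisfies $|a_t|\le2\sigma^{7/8}$. The latter event has probability at most $2\Lambda\sigma^{7/8}$ and is independent of $\zeta$.

On $\mathcal E_t^c$ we use the Cauchy--Schwarz inequality and fourth moments. We obtain
\begin{align*}
\E\big[|x_t|^21_{t\in S\setminus T'}\big]&\le C\sigma^{21/8}+C\sigma^4,\\
\E\big[|\zeta_t|^21_{t\in S\setminus T'}\big]&\le C(\sigma^2/\lambda)(\sigma^{7/8}+\sigma^4),\\
\E\big[|r_t|^21_{t\in T'\setminus S'}\big]&\le C\sigma^6 .
\end{align*}
Since $\lambda\ge\sigma^{1/8}$, inequality \eqref{eq:compare} gives $\E\|x^\circ-x-\zeta\|_2^2\le Cn\sigma^{5/2}$. In particular $\E\|x^\circ\|_2^2\le Cn$, so $\E\|\widetilde x-x^\circ\|_2^2\le Cn\sigma^4$. By \eqref{eq:zeta} and the triangle inequality,
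\[
\MSE(\widetilde x)^{1/2}\le(1+\sigma)R(\sigma)^{1/2}+C\sigma^{5/4}.
\]
The claim follows because $R(\sigma)=\Theta(\sigma^2)$.
\end{proof}

\begin{remark}
Several ingredients have close precedents. Integrality and Galois conjugation are used to bound determinants in the approximation of $L^2$-invariants \cite{Luck,DLMSY}, and norms of random Fourier minors appear in \cite{MR}. The line-by-line argument in Proposition~\ref{pr:div} is erasure decoding of a product code. Proposition~\ref{pr:correct} is a stable form of decoding with an error locator \cite{WB,Pellikaan}. Windowed Fourier measurements were proposed as a form of spatial coupling in \cite{JM}, and \eqref{eq:pruned} is analogous to a Lifshitz tail estimate \cite{Kirsch}.

The closest efficient recovery theorem we know is that of \cite{DJM}. It covers more general priors, but it requires a designed random matrix and a known prior, and it bounds the error by an unspecified multiple of $\sigma^2$.
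\end{remark}

\subsection{Lower bounds}\label{s:lower}
We now allow any $\rho\in(0,1)$. The first result shows that the conditions on $\rho$ and $d$ in Theorem~\ref{th:main} cannot be removed.

\begin{proposition}\label{pr:lower}
For Gaussian amplitudes, every estimator satisfies the following.
\begin{itemize}
\item[(a)] $\MSE\ge\rho-\alpha-o(1)$ as $N\to\infty$, uniformly in $\sigma>0$.
\item[(b)] If $d=1$ and $\Omega$ is an arc, then for $\sigma\le1/2$ and $N\ge C\log(1/\sigma)$,
\[
\MSE\ge c\,\frac{\sigma^{\log\rho/\log\alpha}}{\log^2(1/\sigma)} .
\]
The exponent is less than two when $\rho>\alpha^2$.
\end{itemize}
\end{proposition}
\begin{proof}
By \eqref{eq:oracle}, it is enough to bound $R(\sigma)$. For (a), the rank of $Q_S$ is at most $(\alpha+o(1))n$, and each zero eigenvalue contributes $1/n$ to $R(\sigma)$.

For (b), put $\ell=\lceil\log\sigma/\log\alpha\rceil$ and take $\lfloor N/(\ell+1)\rfloor$ disjoint intervals of $\ell+1$ sites. Each is contained in $S$ with probability at least $\rho^{\ell+1}$. Lemma~\ref{le:cheb}, with $\delta=1-\alpha$, then provides a unit vector $f$ on it with $f^*(Q_S+\sigma^2I)f\le(4\ell+5)\sigma^2$. These vectors are orthonormal, and $f^*M^{-1}f\ge1/(f^*Mf)$ for $M\succ0$. Thus $R(\sigma)\ge c\rho^{\ell+1}/\ell^2$.
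\end{proof}

Some condition on the geometry of $\Omega$ is also needed. In the complex case, if $\Omega$ is the product of an arc and $\T^{d-1}$, the problem splits into one-dimensional problems, and the bound in (b) applies.

The second result concerns penalties $\nu(x)=\sum_s\nu_s(x_s)$, where each $\nu_s$ is a norm on $\C\simeq\mathbb R^2$ with $|y|/2\le\nu_s(y)\le|y|$. This covers the complex $\ell_1$ norm and the real $\ell_1$ norm used in \cite{KRMPA}. We call an estimator $x^\nu$ \emph{$\nu$-minimal} if it minimizes $\nu$ over $x^\nu+\ker A$, among conjugate symmetric vectors in the real case. Basis pursuit is $\nu$-minimal. So is the LASSO with any positive penalty parameter, even one chosen from the data. The proof below uses the concentration obstruction familiar from \cite{DL}.

\begin{proposition}\label{pr:lasso}
For Gaussian amplitudes, any $d\ge1$, any $\rho\in(0,1)$ and large $N$, every $\nu$-minimal estimator has $\MSE\ge c>0$, for all $\sigma\ge0$.
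\end{proposition}
\begin{proof}
Choose $f\in\ell^1(\Z^d)$ with $\|f\|_1=1$ such that $\widehat f$ is a smooth bump supported outside $\Omega$. Fix $\ell$ so that $f$ has mass at most $0.01$ outside $W_\ell$. For at least $n/2$ sites $t$, the cube $t+W_\ell$ is disjoint from its mirror image. Fix such a site.

Let $h$ be the periodization of the translate of $f$ by $t$. Let $h^0$ be the same translate of $f_{W_\ell}$, and let $B=t+W_\ell$. In the real case, add to $h$ and $h^0$ their conjugate mirror images, and add $-B$ to $B$. Then $Ah=0$, $h^0\in\C^B$, $\nu(h^0)\ge0.49$ and $\|h-h^0\|_1\le0.02$.

If $\|x^\nu_B-h^0\|_1\le0.02$, then
\[
\nu(x^\nu-h)\le\nu(x^\nu_{G\setminus B})+0.04<\nu(x^\nu_{G\setminus B})+0.47\le\nu(x^\nu),
\]
which contradicts minimality. On the other hand, $\|x_B-h^0\|_1\le0.01$ with a probability bounded below independently of $N$ and $t$. On that event $\|(x^\nu-x)_B\|_1\ge0.01$. Hence $\E\|(x^\nu-x)_B\|_2^2\ge c$. Sum over $t$, and note that each site lies in at most $2V_\ell$ of the sets $B$.
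\end{proof}

\section{Applications}\label{s:app}
Consider a cubic reciprocal lattice with $q$ Bragg peaks per axis, on a grid of side $N=qN'$. Let $\Omega$ describe the observed part of one reciprocal cell, so that $\theta\in\Gamma_N$ is observed when $q\theta\in\Omega$. For spherical punches of relative radius $r<1/2$ in dimension three, Assumption~\ref{as:mask} holds with the planes $\theta_i=1/2$, and $\alpha=1-4\pi r^3/3$. If the punches remove $15\%$ of the voxels, every density $\rho<0.85$ is covered.

Independence of neighboring voxels is a poor model for a 3D-$\Delta$PDF, since atoms have a width. The periodicity of the mask allows us to weaken it. For $k\in\{0,\dots,q-1\}^d$, let $x^{(k)}=(x_{k+qs})_{s\in\Z_{N'}^d}$. This vector lists the values at one position of the unit cell, over all cells.

\begin{corollary}\label{co:bragg}
Let $d\ge2$, let $\Omega$ satisfy Assumption~\ref{as:mask}, and let $\rho<\alpha$. In the real case, assume that $q$ is odd. Suppose that each $x^{(k)}$ satisfies Assumption~\ref{as:signal}, in its real form if the signal is real and $k=0$, and in its complex form otherwise. No independence is required between different $k$.

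Then, for $e^{-c_0N'}\le\sigma\le1/2$, an estimator with $\MSE\le C\sigma^2$ can be computed within the cost bound of Theorem~\ref{th:main}. The constants do not depend on $q$.
\end{corollary}
\begin{proof}
Let $F'$ and $A'$ be the operators for the side $N'$ and the region $\Omega$. Then
\[
(Fx)(\theta)=q^{-d/2}\sum_ke(\theta\cdot k)\,(F'x^{(k)})(q\theta).
\]
For each $\vartheta\in\Gamma_{N'}\cap\Omega$, all $q^d$ solutions of $q\theta=\vartheta$ are observed. On these solutions, the matrix $(q^{-d/2}e(\theta\cdot k))_{\theta,k}$ is a DFT matrix up to phases. Inverting these matrices gives all the vectors $A'(x^{(k)}+\sigma\xi^{(k)})$ in $O(n\log n)$ operations.

In the real case, $k\not\equiv-k\pmod q$ for $k\ne0$, so $\xi^{(k)}$ is then complex white noise. Each subproblem is thus of the form studied in \S\ref{s:form}. Apply Theorem~\ref{th:main} to each, and add the errors.
\end{proof}

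\section{Conclusions and perspectives}\label{s:concl}
Structured masks are usually seen as the difficult case of compressed sensing. For random sparse DFTs in dimension at least two, we have shown that a mask with enclosed holes allows an error $O(\sigma^2)$ at every density below the counting bound, at almost linear cost. For Gaussian amplitudes the error is optimal as the noise vanishes, while the LASSO has an error floor. The correlation between nearby columns, which defeats $\ell_1$ minimization, comes with a locality that the estimator exploits.

The main practical question is whether the search in Proposition~\ref{pr:coarse} can be replaced by a cheaper procedure, such as message passing or, at low density, a thresholded LASSO solution. The later stages need only a support estimate with few errors in each window. It would also be useful to know how the constants grow as $\rho$ approaches $\alpha$, to treat missing rods and wedges, which Assumption~\ref{as:mask} excludes, and to replace Gaussian noise by Poisson counts.

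\end{document}
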